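# Learning theory estimates by random products: A short proof of a theorem of Smale and Zhou

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the dimension independent probability estimate of Smale and Zhou [Shannon sampling II: Connections to learning theory, Appl. Comput. Harmon. Anal. 19 (2005) 285–302] for regularized least squares in a reproducing kernel Hilbert space. The exponential of the error is dominated by a random product, and the expectation of this product is bounded by multiplying it out. Orthogonality and the Markov inequality take the place of the McDiarmid, Bernstein and Bennett inequalities of earlier proofs. The resulting bound also has a smaller constant.

*Keywords:* Learning theory; Regularized least squares; Reproducing kernel Hilbert space; Sample error; Tensor products

## 1. Introduction

This paper concerns the distance between the function $f_{\mathbf z,\lambda}$ which regularized least squares computes from $m$ random samples and its sample-free counterpart $f_\lambda$. Suppose that the outputs are bounded by $M$ and the kernel by $\kappa^2$. The main theorem of Smale and Zhou [9, Theorem 6] states that, with confidence $1-\delta$,

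$$
\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le \frac{\kappa M\log(4/\delta)}{\lambda\sqrt m}\left(36+\frac{4\kappa}{3\sqrt{m\lambda}}\right). \tag{1.1}
$$

The simplest proof known to us is their later one [10, Theorem 1]. It yields the bound $6\kappa M\log(2/\delta)/(\lambda\sqrt m)$ and relies on a Bennett inequality for Hilbert space valued random variables.

We prove the bound $4\kappa M\log(2/\delta)/(\lambda\sqrt m)$, which implies both, with no tail inequality other than Markov's. The whole argument consists of Lemmas 1 and 2 and the proof of Theorem 1. In Section 5 we deduce the convergence rates and compare the proof with earlier work. Section 6 is a supplement, in which the same method gives the factor $\sqrt{\log(2/\delta)}$ and allows unbounded outputs.

## 2. Algorithm

Let $K$ be a continuous, symmetric, positive semidefinite kernel on a compact metric space $X$. Its reproducing kernel Hilbert space $\mathcal H_K$ is separable, and the functions $K_x=K(x,\cdot)$ satisfy

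$$
f(x)=\langle f,K_x\rangle_K\quad (f\in\mathcal H_K),\qquad \|K_x\|_K\le\kappa:=\sup_{x\in X}\sqrt{K(x,x)}.
$$

Fix $\lambda>0$. For a probability measure $\nu$ on $Z=X\times\mathbb R$ with $\int y^2\,d\nu<\infty$, consider the problem

$$
\min_{f\in\mathcal H_K}\left\{\int_Z (y-f(x))^2\,d\nu+\lambda\|f\|_K^2\right\}. \tag{2.1}
$$

The functional is continuous and strongly convex, so it has exactly one minimizer.

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a probability measure $\rho$ on $Z$. The minimizer for $\nu=\rho$ is denoted by $f_\lambda$, and the minimizer for the empirical measure $\nu=\frac1m\sum_i\delta_{(x_i,y_i)}$ by $f_{\mathbf z,\lambda}$. These are the functions (7.5) and (7.2) of [9]. We take $\kappa$ and $M$ positive throughout, since otherwise both functions vanish.

The following standard facts are all we need to know about (2.1).

**Lemma 1.** *If $\int y^2\,d\nu\le M^2$, then the minimizer $f$ of (2.1) satisfies*

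$$
\lambda f=\int_Z (y-f(x))K_x\,d\nu,\qquad \int_Z (y-f(x))^2\,d\nu\le M^2,\qquad \lambda\|f\|_K\le\kappa M.
$$

**Proof.** The identity says that the gradient of the functional vanishes at $f$. Comparing the values of the functional at $f$ and at $0$ gives the second statement. The third follows from the first two by the Cauchy–Schwarz inequality. $\square$

## 3. Random products

For independent mean zero vectors $\xi_i$ and a fixed vector $u$, the product $\prod_i(1+\langle\xi_i,u\rangle)$ has expectation one. We show that little is lost when $u$ is chosen after the $\xi_i$ have been seen.

We use the tensor powers $\mathcal H^{\otimes k}$ of a Hilbert space $\mathcal H$, with $\mathcal H^{\otimes 0}=\mathbb R$. Their inner product is determined by

$$
\langle v_1\otimes\cdots\otimes v_k,\;w_1\otimes\cdots\otimes w_k\rangle=\prod_{j=1}^k\langle v_j,w_j\rangle .
$$

**Lemma 2.** *Let $\xi_1,\dots,\xi_m$ be independent mean zero random variables in a separable real Hilbert space $\mathcal H$, with $\sum_iE\|\xi_i\|^2\le\sigma^2$. If $0\le\sigma<1$, then*

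$$
E\sup_{\|u\|\le1}\prod_{i=1}^m\bigl(1+\langle\xi_i,u\rangle\bigr)\le\frac1{1-\sigma}.
$$

**Proof.** For $I=\{i_1<\dots<i_k\}\subset\{1,\dots,m\}$, write $\xi_I=\xi_{i_1}\otimes\cdots\otimes\xi_{i_k}$. Put $U_k=\sum_{|I|=k}\xi_I$, with $U_0=1$. Multiplying out, we get for $\|u\|\le1$

$$
\prod_{i=1}^m\bigl(1+\langle\xi_i,u\rangle\bigr)=\sum_{k=0}^m\langle U_k,u^{\otimes k}\rangle\le\sum_{k=0}^m\|U_k\|. \tag{3.1}
$$

If $I\ne J$ have the same size, choose $i\in I\setminus J$. With the other variables fixed, $\langle\xi_I,\xi_J\rangle$ is linear in $\xi_i$, so its expectation is zero. Therefore

$$
E\|U_k\|^2=\sum_{|I|=k}\ \prod_{i\in I}E\|\xi_i\|^2\le\frac{\sigma^{2k}}{k!}. \tag{3.2}
$$

In particular $E\|U_k\|\le\sigma^k$, and summing over $k$ proves the lemma. $\square$

## 4. Sample error

**Theorem 1.** *Assume that $|y|\le M$ almost surely. For all $m\ge1$, $\lambda>0$ and $0<\delta<1$, with confidence $1-\delta$,*

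$$
\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le\frac{4\kappa M\log(2/\delta)}{\lambda\sqrt m}. \tag{4.1}
$$

*In particular, (1.1) holds.*

**Proof.** Let $h=f_{\mathbf z,\lambda}-f_\lambda$ and $u=h/\|h\|_K$, with $u=0$ if $h=0$. Put $s=1/(4\kappa M\sqrt m)$ and

$$
\xi_i=s\bigl\{(y_i-f_\lambda(x_i))K_{x_i}-\lambda f_\lambda\bigr\}.
$$

These vectors are independent. By Lemma 1 for $\rho$ they have mean zero, and since centering does not increase a second moment,

$$
\sum_{i=1}^mE\|\xi_i\|_K^2\le ms^2\kappa^2M^2=\frac1{16}. \tag{4.2}
$$

In the number $\langle\xi_i,u\rangle_K$, replace the residual of $f_\lambda$ by the residual $r_i=y_i-f_{\mathbf z,\lambda}(x_i)$. That is, define

$$
a_i=s\,\langle r_iK_{x_i}-\lambda f_\lambda,\;u\rangle_K .
$$

The replacement can only decrease the number:

$$
\langle\xi_i,u\rangle_K-a_i=s\,h(x_i)u(x_i)=s\|h\|_K\,u(x_i)^2\ge0. \tag{4.3}
$$

Lemma 1 for the empirical measure gives $\sum_ir_iK_{x_i}=m\lambda f_{\mathbf z,\lambda}$ and $\sum_ir_i^2\le mM^2$. Also $|a_i|\le s\kappa(|r_i|+M)$, because $\lambda\|f_\lambda\|_K\le\kappa M$. Hence

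$$
\sum_{i=1}^ma_i=sm\lambda\|h\|_K,\qquad \sum_{i=1}^ma_i^2\le2s^2\kappa^2\sum_{i=1}^m(r_i^2+M^2)\le\frac14. \tag{4.4}
$$

Thus every $a_i$ lies in $[-\frac12,\frac12]$. On this interval $\log(1+a)\ge a-a^2$, since the difference vanishes at $0$ and its derivative $a(1+2a)/(1+a)$ has the sign of $a$. By (4.4) and (4.3),

$$
\exp\Bigl\{sm\lambda\|h\|_K-\frac14\Bigr\}\le\prod_{i=1}^m(1+a_i)\le\prod_{i=1}^m\bigl(1+\langle\xi_i,u\rangle_K\bigr). \tag{4.5}
$$

Lemma 2 with $\sigma=\frac14$ now yields

$$
E\exp\left\{\frac{\lambda\sqrt m}{4\kappa M}\,\|h\|_K\right\}\le\frac43\,e^{1/4}<2,
$$

and (4.1) follows from the Markov inequality. $\square$

**Remark.** The order $\kappa M/(\lambda\sqrt m)$ cannot be improved in general. Let $x$ be uniform on $X=\{1,\dots,2m\}$, let $K$ be the identity matrix, and take $y\equiv1$ and $\lambda=1/(2m)$. Then $\kappa=M=1$ and $f_\lambda\equiv\frac12$, while $f_{\mathbf z,\lambda}$ vanishes at the $m$ or more points that were not sampled. So for every sample

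$$
\|f_{\mathbf z,\lambda}-f_\lambda\|_K\ge\frac{\sqrt m}2=\frac{\kappa M}{4\lambda\sqrt m}.
$$

Since $m\lambda$ is constant here, the leading denominator of (1.1) cannot be read as $\sqrt{m\lambda}$. The denominator $\lambda\sqrt m$ is the one produced by the proof in [9] and used in its Corollary 5.

## 5. Convergence rates

Let $f_\rho(x)=\int y\,d\rho(y|x)$ be the regression function, $\rho_X$ the marginal of $\rho$ on $X$, and $\|\cdot\|_\rho$ the norm of $L^2_{\rho_X}$. The operator $L_Kg=\int_Xg(x)K_x\,d\rho_X$ maps $L^2_{\rho_X}$ into $\mathcal H_K$, and $\langle L_Kg,f\rangle_K=\langle g,f\rangle_\rho$ for $f\in\mathcal H_K$.

**Corollary 1.** *Assume that $|y|\le M$ almost surely and that $f_\rho=L_Kg$ with $0\ne g\in L^2_{\rho_X}$. Let $0<\delta<1$ and $A\ge4\kappa M\log(2/\delta)$. For every $m\ge1$, each of the following holds with confidence $1-\delta$:*

$$
\|f_{\mathbf z,\lambda}-f_\rho\|_K\le2\|g\|_\rho^{2/3}A^{1/3}m^{-1/6}\quad\text{if }\lambda=(A/\|g\|_\rho)^{2/3}m^{-1/3}, \tag{5.1}
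$$

$$
\|f_{\mathbf z,\lambda}-f_\rho\|_\rho\le2\|g\|_\rho^{1/2}(\kappa A)^{1/2}m^{-1/4}\quad\text{if }\lambda=(\kappa A/\|g\|_\rho)^{1/2}m^{-1/4}. \tag{5.2}
$$

**Proof.** Put $d=f_\lambda-f_\rho\in\mathcal H_K$. The identity in Lemma 1 reads $\lambda f_\lambda=-L_Kd$, so $\lambda d+L_Kd=-\lambda L_Kg$. Pairing with $d$ in $\mathcal H_K$ gives

$$
\lambda\|d\|_K^2+\|d\|_\rho^2=-\lambda\langle g,d\rangle_\rho\le\lambda\|g\|_\rho\|d\|_\rho .
$$

Hence $\|d\|_\rho\le\lambda\|g\|_\rho$, and then $\|d\|_K\le\sqrt\lambda\,\|g\|_\rho$. By Theorem 1 and the inequality $\|f\|_\rho\le\kappa\|f\|_K$, with confidence $1-\delta$,

$$
\|f_{\mathbf z,\lambda}-f_\rho\|_K\le\frac A{\lambda\sqrt m}+\sqrt\lambda\,\|g\|_\rho,\qquad
\|f_{\mathbf z,\lambda}-f_\rho\|_\rho\le\frac{\kappa A}{\lambda\sqrt m}+\lambda\|g\|_\rho .
$$

Substituting the stated values of $\lambda$ gives (5.1) and (5.2). $\square$

**Remark.** The choice $A=40\kappa M\log(4/\delta)$ recovers [9, Corollary 5] without its restrictions on $m$. It gives (8.5) of that paper exactly, and (8.6) with $\kappa^2$ in place of $\kappa$. For $\kappa\le10$, the choice $A=40M\log(4/\delta)$ gives (8.6) as printed. For large $\kappa$ the printed form needs correction. Indeed, if $K\equiv\kappa^2$, $y$ is uniform on $\{0,2\}$ and $\kappa=m\to\infty$, then the printed bound is $O(m^{-3/4})$, while the error has order $m^{-1/2}$ by the central limit theorem.

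We now set the proof of Theorem 1 beside the earlier ones. In [9] the error is split into three parts by two intermediate functions. Each part requires a Bernstein form of the McDiarmid inequality, and a further Bernstein inequality controls the conditional variances.

In [10] the splitting is removed by means of the random variable $(y-f_\lambda(x))K_x$. We take this variable, with the computation of its mean and variance, from that paper. The proof there continues in four steps.

1. A resolvent identity bounds the error by the norm of $\sum_i\xi_i$.
2. The summands are bounded almost surely through $\|f_\lambda\|_\infty\le\kappa M/\sqrt\lambda$.
3. A vector-valued Bennett inequality, which comes from the martingale theory of Pinelis [7], is applied.
4. The resulting term of order $m^{-1}\lambda^{-3/2}$ is removed by treating small $m\lambda$ separately.

The main work lies in the result quoted in the third step. A plain Hoeffding or bounded difference inequality, used with the bound of the second step, would lose a factor $1+\kappa/\sqrt\lambda$.

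Our proof replaces all four steps by (4.5) and Lemma 2, and never estimates the tail of $\|\sum_i\xi_i\|_K$. The reason is the sign in (4.3). Boundedness is needed only for the $a_i$, where it is automatic because $f_{\mathbf z,\lambda}$ fits the data at least as well as the zero function. Independence is needed only for the $\xi_i$, where second moments suffice. The faster $L^2_{\rho_X}$ rates that are also proved in [10] are outside our scope.

The tools in Lemma 2 have well-known scalar ancestors. The orthogonality is that of degenerate $U$-statistics, going back to Hoeffding [4]. Elementary symmetric polynomials replace exponential moments in Schmidt, Siegel and Srinivasan [8]. Gopalan and Yehudayoff [3] study products of real random variables through the scalar forms of (3.1) and (3.2), and Ming et al. [5] use these polynomials to control a scalar product optimized after seeing the data. Catoni and Giulini [2] obtain dimension independent bounds, uniform over directions, by a different, PAC-Bayesian method. We are not aware of an earlier use of Lemma 2, or of the comparison (4.5), for the scheme (2.1).

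## 6. Probability estimates by quadratic factors

Evaluating the expansion (3.1) at a complex point improves the dependence on $\delta$. It leads to the polynomial $p(t)=1+t+t^2/2$, which Catoni [1] used for estimating a mean. Nothing in this section is needed for Theorem 1.

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be as in Lemma 2, now with any $\sigma\ge0$. Then*

$$
E\sup_{\|u\|\le1}\prod_{i=1}^mp\bigl(\langle\xi_i,u\rangle\bigr)\le2e^{\sigma^2}.
$$

**Proof.** Let $\omega=(1+\sqrt{-1})/2$. Then $|\omega|^2=\frac12$ and $p(t)=|1+\omega t|^2$ for real $t$. For $\|u\|\le1$, the Cauchy–Schwarz inequality gives

$$
\prod_{i=1}^mp\bigl(\langle\xi_i,u\rangle\bigr)=\Bigl|\sum_{k=0}^m\omega^k\langle U_k,u^{\otimes k}\rangle\Bigr|^2\le2\sum_{k=0}^m\|U_k\|^2 .
$$

Now apply (3.2), whose proof did not use $\sigma<1$. $\square$

**Theorem 2.** *Assume only that $\int y^2\,d\rho\le M^2$, and put $M_{\mathbf z}^2=\frac1m\sum_iy_i^2$. For all $m\ge1$, $\lambda>0$ and $0<\delta<1$, with confidence $1-\delta$,*

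$$
\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le\frac{\kappa M}{\lambda\sqrt m}\Bigl(5+\frac{M_{\mathbf z}^2}{M^2}\Bigr)\sqrt{\frac{\log(2/\delta)}3}. \tag{6.1}
$$

*If $|y|\le M$ almost surely, the right side is at most $\kappa M\sqrt{12\log(2/\delta)}\,/(\lambda\sqrt m)$.*

**Proof.** We first check that

$$
e^{a-a^2/2}\le p(b)\qquad\text{whenever }a\le b. \tag{6.2}
$$

If $b\le0$, Taylor's formula gives $p(b)\ge e^b\ge e^a$. If $b>0$, then $p(b)\ge1+\max\{a,0\}\ge e^{a-a^2/2}$, because $\log(1+a)\ge a-a^2/2$ for $a\ge0$.

Define $h,u,\xi_i,r_i,a_i$ as in the proof of Theorem 1, but with

$$
s=\frac{\sigma}{\kappa M\sqrt m},\qquad \sigma=\sqrt{\frac{\log(2/\delta)}3}.
$$

Lemma 1 now gives $\sum_ir_i^2\le mM_{\mathbf z}^2$. The computations (4.2)–(4.4) show that $\sum_iE\|\xi_i\|_K^2\le\sigma^2$, that $a_i\le\langle\xi_i,u\rangle_K$, and that

$$
\sum_{i=1}^ma_i=sm\lambda\|h\|_K,\qquad\frac12\sum_{i=1}^ma_i^2\le\sigma^2\Bigl(1+\frac{M_{\mathbf z}^2}{M^2}\Bigr).
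$$

By (6.2), Lemma 3 and the Markov inequality, with confidence $1-\delta$,

$$
sm\lambda\|h\|_K-\sigma^2\Bigl(1+\frac{M_{\mathbf z}^2}{M^2}\Bigr)\le\log\prod_{i=1}^mp\bigl(\langle\xi_i,u\rangle_K\bigr)\le\sigma^2+\log\frac2\delta=4\sigma^2 .
$$

Since $sm\lambda=\sigma\lambda\sqrt m/(\kappa M)$, this is (6.1). For bounded outputs, use $M_{\mathbf z}\le M$. $\square$

**Remark.** For bounded outputs we do not claim that the order in (6.1) is new. The point is that it follows from the same short computation. For unbounded noise with higher moments, $L^2_{\rho_X}$ estimates are obtained in [6] from a Fuk–Nagaev inequality.
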